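# Ensembles of Interpolating ReLU Networks Are Bayes Optimal, Unless They Are Too Wide

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that fit the same noisy labels exactly have no diversity on the training set, so bounds based on empirical diversity cannot explain why averaging them helps. We determine what averaging achieves for fully connected ReLU networks of sufficiently large constant depth and width $W$, drawn from a standard Gaussian initialization conditioned on zero training error. We assume nothing about the labels and only a mild small-ball condition on the inputs. For $W=n^\alpha$ with $1/2<\alpha<1$, the ensemble approaches the Bayes risk under the cross-entropy, squared and 0-1 losses, at all but a vanishing fraction of the sample sizes up to $n$. It satisfies an oracle inequality against narrow networks and attains minimax rates up to a logarithm. Its members are in general inconsistent: their squared loss tends to twice the optimum, and diversity cancels exactly the excess. Both ends of the width range are sharp. For $\alpha<1/2$ noisy labels cannot be interpolated, and for $\alpha>1$ even the majority vote can be inconsistent.

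## 1 Introduction

Ortega, Cabañas and Masegosa (2022) bound the loss of an ensemble in terms of the average loss of its members minus a diversity term, and estimate both with a PAC-Bayesian inequality. They observe that this approach gives no guidance when the members interpolate, since the empirical loss and the empirical diversity both vanish. They argue that randomization still produces diversity on unseen data. How much it produces, and whether it is enough to undo the fitting of noise, is left open.

We answer these questions for the ensemble that their own bound selects. Among ensembles with zero training error, the bound is minimized by the prior conditioned on interpolation. Its members are *typical interpolators*, a common theoretical model of overparameterized learning. We take the ordinary ReLU multilayer perceptron with finite width and real Gaussian weights. No noise model, early stopping or special activation is used.

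With $n$ examples and width $n^\alpha$, there are three regimes.

| Width | Behavior on noisy labels |
|---|---|
| $\alpha<1/2$ | With high probability, no network interpolates. |
| $1/2<\alpha<1$ | Members have the nearest-neighbor error, and the ensemble is Bayes optimal. |
| $\alpha>1$ | Networks interpolate, but the ensemble can be inconsistent. |

In the middle regime we also derive two empirical laws. The predictions of an interpolating network are distributed like the noisy labels (Nakkiran and Bansal, 2020), and the disagreement between independently obtained networks equals their test error (Jiang et al., 2022).

The positive results follow from one property of the initialization. Up to a small cost, it gives every label sequence at least the probability assigned by any narrow *stochastic* classifier.

## 2 Related Work

### Diversity and Generalization

The squared-loss decomposition is due to Krogh and Vedelsby (1995). Masegosa (2020), Masegosa et al. (2020) and Ortega et al. (2022) give counterparts for other losses. These results relate risk to diversity without determining either. Voting gives optimal realizable PAC learners (Larsen, 2023; Rawal and Zhivotovskiy, 2026), and the optimal agnostic rate is also known (Mathiasen et al., 2026). Those guarantees need a VC dimension much smaller than $n$, which excludes interpolation of constant-rate noise.

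### Interpolation and Generalization

Buzaglo et al. (2024) show that typical interpolators generalize when a narrow teacher produces the labels without noise. We borrow their idea of embedding the teacher and neutralizing the other units.

The closest work is that of Harel et al. (2024), which builds on Manoj and Srebro (2023). For threshold networks with binary weights, and a teacher whose labels are flipped independently with probability $\epsilon$, they bound the error of a typical interpolator by $2\epsilon(1-\epsilon)+o(1)$. They obtain weaker bounds for input-dependent noise. Their entropy-efficient memorization is the nearest antecedent of Theorem 1. We treat Gaussian ReLU networks and arbitrary label noise, find the exact limiting error of a member, and prove optimality of the ensemble.

In fixed dimension, consistent interpolation by networks in the kernel regime has been obtained with specially chosen activations (Radhakrishnan et al., 2023; Haas et al., 2023). Haas et al. also prove inconsistency for standard ReLU kernels.

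### Interpolation and Ensemble Learning

Allen-Zhu and Li (2023) prove a gain from ensembling on a multi-view data model. Arnould et al. (2023) prove consistency of interpolating median forests. Dern et al. (2025) show that overparameterized random-feature ensembles behave like one infinitely wide model, and Pleiss and Cunningham (2021) study disadvantages of large width in Bayesian networks. To our knowledge, neither the consistency theorem nor the width threshold below was previously known.

## 3 Preliminaries

**Data.** The examples $(x_i,y_i)\in[0,1]^d\times\{0,1\}$ are i.i.d. with law $\nu$. Write
$$\eta(x)=\mathbb P(y=1\mid x),\qquad \sigma^2=\mathbb E[\eta(1-\eta)].$$
We call $\nu$ *$(A,\gamma)$-spread*, with $0<\gamma\le1$, if two independent inputs satisfy $\mathbb P(\|x-x'\|\le r)\le Ar^\gamma$ for all $r>0$. A bounded density gives $\gamma=1$. Some condition of this kind is needed, since equal inputs with different labels cannot be interpolated.

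**Networks.** Let $f_\theta$ be a fully connected ReLU network with $H$ hidden layers of width $W$ and one affine output. Put $h_\theta=\mathbf 1\{f_\theta>0\}$. Under the prior $\pi$ all parameters are independent, the weights are $\mathcal N(0,2/\text{fan-in})$, and the biases are $\mathcal N(0,1)$.

**Ensembles.** The *interpolating ensemble* after $t$ examples is
$$\rho_t=\pi(\,\cdot\mid V_t),\qquad V_t=\{\theta:h_\theta(x_i)=y_i\text{ for all }i\le t\}.$$
It minimizes $KL(\rho\|\pi)$ among ensembles with zero training error. For a function $q$ with values in $[0,1]$, write $q(1\mid x)=q(x)$, $q(0\mid x)=1-q(x)$ and $L_{ce}(q)=-\mathbb E_\nu\log q(y\mid x)$. With $\bar h=\mathbb E_\rho h_\theta$, set
$$L_{ce}(\rho)=L_{ce}(\bar h),\qquad L_{sq}(\rho)=\mathbb E_\nu(y-\bar h)^2,\qquad L_{0/1}(\rho)=\nu\big(\mathbf 1\{\bar h>1/2\}\ne y\big).$$
A star denotes the Bayes risk, so $L^*_{sq}=\sigma^2$. A member's squared and 0-1 losses coincide and are denoted by $L(\theta)$. For both losses, the diversity measure of Ortega et al. is $\mathbb D(\rho)=\mathbb E_\nu[\bar h(1-\bar h)]$, and
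$$L_{sq}(\rho)=\mathbb E_\rho L(\theta)-\mathbb D(\rho).\tag{1}$$

**Average excess risk.** With the architecture held fixed, define
$$\mathcal E_n=\frac1n\sum_{t=0}^{n-1}\big(\mathbb E L_{ce}(\rho_t)-L^*_{ce}\big).$$
We set $\mathcal E_n=\infty$ if $\pi(V_n)=0$ with positive probability. Let $P^*$ be the law of $y_{1:n}$ given $x_{1:n}$, and let $P_\pi$ be the law of $(h_\theta(x_i))_{i\le n}$ under $\pi$. The ensemble $\rho_t$ gives the next label probability $\pi(V_{t+1})/\pi(V_t)$. Telescoping, as in Barron (1987), yields
$$n\mathcal E_n=\mathbb E[-\log\pi(V_n)]-nL^*_{ce}=\mathbb E\,KL(P^*\|P_\pi).\tag{2}$$

**Teachers.** For an integer $s\ge1$, let $\mathcal Q_s(k)$ consist of the functions $q:[0,1]^d\to[1/n,1-1/n]$ computed by ReLU networks with at most $s$ hidden layers, width at most $k$, and parameters bounded by $n^s$.

Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $d,H,s,A,\gamma$.

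## 4 Diversity and Generalization under Interpolation

### 4.1 Bounding the Prior Mass of the Interpolators

**Theorem 1.** *Let $H\ge10s+65$, let $n$ be large, and suppose $\sqrt n\log^3n\le W\le n$ and $k\le\sqrt n$. For all inputs $x_1,\dots,x_n$ at pairwise distance at least $n^{-s}$, all labels, and all $q\in\mathcal Q_s(k)$,*
$$\pi(V_n)\ \ge\ e^{-C(W+k^2)\log n}\prod_{i=1}^n q(y_i\mid x_i).$$

Prescribing enough weights to store the labels would cost too much. By (2), any loss of order $n$ in the exponent would leave a constant in the risk bound. The proof in Appendix A instead prescribes only $O(W+k^2)$ parameters. These compute $q$ and direct each input to its own entries of a block of weights that keep their Gaussian law. The network turns those entries into nearly independent uniform variables $U_i$ and predicts $\mathbf 1\{U_i<q(x_i)\}$. The initialization itself thus supplies the label noise.

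### 4.2 How Well Does an Interpolating Ensemble Generalize?

**Theorem 2 (oracle inequality).** *Let $\nu$ be $(A,\gamma)$-spread, $s\ge5/\gamma$ and $H\ge10s+65$. For large $n$ and $\sqrt n\log^3n\le W\le n$,*
$$\mathcal E_n\le\inf_{k\le\sqrt n,\ q\in\mathcal Q_s(k)}\Big\{L_{ce}(q)-L^*_{ce}+C\,\frac{(W+k^2)\log n}{n}\Big\}.$$

The network has more parameters than examples, but the bound charges only for its width and the size of the teacher.

**Corollary 3.** *Under the conditions of Theorem 2:*

1. *If $W=o(n/\log n)$, then $\mathcal E_n\to0$ for every measurable $\eta$.*
2. *Suppose $d\ge3$, the input density is bounded, and $\eta$ is $\beta$-Hölder with $0<\beta\le1$ and bounded away from $0$ and $1$. If $W\le n^{0.55}$, then*
$$\mathcal E_n=O\big((\log n/n)^{2\beta/(2\beta+d)}\big).$$

The second rate is minimax up to the logarithm (Yang, 1999), and the ensemble does not know $\beta$.

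The terms of $\mathcal E_n$ are nonnegative. Hence the expected excess risk of $\rho_t$ is at most $\sqrt{\mathcal E_n}$ for all but a fraction $\sqrt{\mathcal E_n}$ of the sizes $t<n$. In particular, discarding a random, vanishing fraction of the sample gives a consistent learning rule.

### 4.3 How Much Diversity Does the Ensemble Have?

**Theorem 4.** *Suppose $\mathcal E_n<\infty$.*

1. *Draw $\theta\sim\rho_n$. For every fixed measurable $\varphi:[0,1]^d\times\{0,1\}\to[0,1]$,*
$$\mathbb E\big|\mathbb E_\nu\varphi(x,h_\theta(x))-\mathbb E_\nu\varphi(x,y)\big|\le\sqrt{\mathcal E_n}+2/\sqrt n.$$
*The same bound holds for $\mathbb E|L(\theta)-2\sigma^2|$.*

2. *Let $T$ be uniform on $\{0,\dots,n-1\}$ and independent of the data. Each of*
$$L_{sq}(\rho_T)-\sigma^2,\qquad L_{0/1}(\rho_T)-L^*_{0/1},\qquad|\mathbb D(\rho_T)-\sigma^2|,\qquad|\mathbb E_{\rho_T}L(\theta)-2\sigma^2|$$
*has expectation at most $\sqrt{2\mathcal E_n}$.*

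Under Corollary 3, decomposition (1) therefore converges to
$$\underbrace{\sigma^2}_{\text{ensemble}}=\underbrace{2\sigma^2}_{\text{members}}-\underbrace{\sigma^2}_{\text{diversity}}.$$
The empirical diversity is zero, yet the true diversity is asymptotically as large as the members' loss permits.

The limit $2\sigma^2$ is the classical nearest-neighbor error. It exceeds $L^*_{0/1}$ unless $\eta\in\{0,1/2,1\}$ almost surely. Two independent members disagree with probability $2\mathbb D(\rho_T)\to2\sigma^2$, which is also their limiting test error.

### 4.4 How Wide Should the Members Be?

At constant depth the VC dimension is $O(W^2\log W)$ (Bartlett et al., 2019). For $W=n^\alpha$ with $\alpha<1/2$, Sauer's lemma leaves only $e^{o(n)}$ attainable label sequences. Labels with $\eta\equiv1/4$, for example, then admit no interpolator with high probability. The upper end of the width range is also sharp.

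**Theorem 5.** *For every $\alpha>1$ and $d\ge1$ there is a spread distribution with $\eta\equiv1/4$ for which the following hold at every depth $H\ge1$.*

1. *For infinitely many $n$ and all $W\ge\sqrt n$,*
$$\mathcal E_n\ge c\min\Big\{1,\frac{W}{n\log^2n}\Big\}.$$
2. *For infinitely many $n$, all $n\log^4n\le W\le n^\alpha$, and all $n/2\le t\le n$,*
$$\mathbb EL_{0/1}(\rho_t)\ge L^*_{0/1}+c_0,$$
*where $c_0>0$ is absolute.*

For this distribution and sufficient depth, Theorem 2 with $q\equiv1/4$ gives $\mathcal E_n\le CW\log n/n$. The term $W/n$ is therefore tight up to logarithms. Beyond width $n$, widening the members can destroy the consistency of their ensemble.

## 5 Discussion and Limitations

For typical interpolating ReLU networks of intermediate width, diversity removes the entire cost of fitting noise. This depends on finite width and can fail for wider networks.

The results concern the conditioned prior. We do not show that gradient descent samples from it, and we give no efficient sampler or experiments. The construction behind Theorem 1 only bounds the prior mass, so it need not describe the internal structure of a typical member.

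The ensemble guarantees hold for most sample sizes, whereas Theorem 4(1) holds at every size. The required depth is a large constant that we have not optimized. Theorem 5 uses a singular input distribution, and we do not know whether the threshold is the same for uniform inputs.

## Appendix A: Bounding the Prior Mass of the Interpolators

One ReLU unit copies a nonnegative value to the next layer. Two units compute
$$\mathrm{st}_\Delta(u)=(u/\Delta+1)_+-(u/\Delta)_+,$$
which equals $1$ for $u\ge0$ and $0$ for $u\le-\Delta$.

### A.1 Embedding a Network in the Prior

A *template* is a ReLU network $F$ with $H$ hidden layers of width at most $W$. It may have one block $G$ of independent standard normal weights, joining a set $\mathcal R$ of hidden units to a set $\mathcal C$ in the next hidden layer. The weights from $\mathcal R$ to units outside $\mathcal C$ are zero. All parameters outside $G$ are fixed. Let $P$ be their number, zeros included.

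**Lemma 6.** *Let $N\ge\max(W,d,C)$ bound the fixed parameters in absolute value. Then*
$$\pi(V_n)\ge N^{-C(P+W)}\,\mathbb P_G\big(\max|G|\le N,\ \ (2y_i-1)F(x_i)\ge1/N\text{ for all }i\big).$$

*Proof.* If $\max|G|\le N$, all hidden activations on the cube are at most $N^{3H}$. Put $\zeta=N^{-3H-3}$. By positive homogeneity, we may rescale each unit in layer $j$ by $\zeta^j$, counting the output as layer $H+1$. We make one exception: if $\mathcal R$ lies in layer $\ell$, its units are rescaled by $\zeta^{\ell+1}\sqrt{W/2}$.

The block becomes $\sqrt{2/W}\,G$, which has exactly its prior law. Every fixed parameter becomes at most $1/N$ in absolute value, and every hidden activation at most $N^{-3}$.

Complete each layer to width $W$ with spare units of bias $-1$. Give the spare units of the first layer zero incoming weights. At most $P+(H+d)W$ parameters have now been prescribed. The remaining parameters outside the block are all bounded by $N$ with probability at least $1/2$. In that event every spare unit is inactive, because $-1+WN\cdot N^{-3}<0$. The output is then $\zeta^{H+1}F$.

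On parameters bounded by $2N$, the output is $N^C$-Lipschitz for the supremum norm. So there is $\xi=N^{-C'}$ such that moving each prescribed parameter by at most $\xi$ preserves all $n$ signs. Each prescribed value is within one prior standard deviation of zero, and is therefore matched to accuracy $\xi$ with probability at least $\xi/20$. Independence of the parameters completes the proof. ∎

### A.2 Proof of Theorem 1

The construction uses the triangle waves of Telgarsky (2016). Obtaining independence from table entries that only one input reads is a standard idea in hashing (Siegel, 2004).

Let $\Lambda(u)=\operatorname{dist}(u,2\mathbb Z)$ and $S_B(u)=\Lambda(Bu)$. For a positive integer $B$, one layer of $B$ units computes $S_B$ on $[0,1]$. Also $S_B\circ S_{B'}=S_{BB'}$. Take
$$B=4\lceil n^{1/5}\rceil,\qquad J=5(s+6),\qquad M=B^J\ge n^{s+6}.$$
Then $S_M$ needs $J$ layers of width $B$.

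**Step 1: addresses.** A uniform unit vector $e$ satisfies $\mathbb P(|e\cdot v|\le n^{-3}\|v\|)\le Cn^{-3}$ for $v\neq 0$. By a union bound, there is an affine map $\tau:[0,1]^d\to[0,1]$ with
$$|\tau(x_i)-\tau(x_l)|\ge n^{-4}\|x_i-x_l\|\quad\text{for all }i,l.\tag{3}$$

For independent uniform $\omega,\omega'\in[0,1]$, consider the bit
$$\mathbf 1\big\{S_M\big((\omega\tau(x)+\omega')/2\big)\ge1/2\big\}.$$
Given $\omega$, the phase $M(\omega\tau(x_i)+\omega')/2$ is uniform modulo $2$. The difference between the phases of $x_i$ and $x_l$ depends only on $\omega$ and is uniform on an interval of length at least $2n$. Modulo $2$, its law dominates $1-1/n$ times the uniform law. The two bits thus agree with probability at most $(1+1/n)/2$.

Choose $K=2^m$ with $4n\le K^2<16n$, and put $R=\lceil2\log_2n\rceil$. Use $2mR$ independent bits to form words $a_j(x),b_j(x)\in\{0,1\}^m$ for $j\le R$. Two inputs share their $j$th address $(a_j,b_j)$ with probability at most $2/K^2\le1/(2n)$. So a given input shares each of its $R$ addresses with some other input with probability at most $2^{-R}\le n^{-2}$.

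Moreover, $\mathrm{st}_{n^{-2}}(S_M-1/2)$ equals the corresponding bit at $x_i$ except with probability $n^{-2}$. A union bound lets us fix the $\omega,\omega'$ so that all bits are computed exactly on the sample and every input has at least one unshared address.

After $J+2$ layers of width at most $k+n^{1/4}$, we can therefore have units holding all the bits and $q(x)$. If $H>10s+65$, insert copying layers here.

**Step 2: the table.** In the next layer, let $\mathcal R$ consist of the $RK$ units
$$e_{j,a}(x)=\big(1-d_H(a,a_j(x))\big)_+=\mathbf 1\{a_j(x)=a\}.$$
Here the Hamming distance $d_H$ to a fixed word is affine in the bits. Copy $q$ and the words $b_j$. In the following layer, let $\mathcal C$ consist of the units
$$\Big(\sum_{j',a}G_{(j,b),(j',a)}\,e_{j',a}(x)+n^3-2n^3d_H(b,b_j(x))\Big)_+,$$
indexed by $(j,b)$, and copy $q$ again. If $\max|G|\le n^2$, exactly the units with $b=b_j(x_i)$ are active at $x_i$. Their sum minus $Rn^3$ is
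$$Z_i=\sum_{j,j'}G_{(j,b_j(x_i)),(j',a_{j'}(x_i))},\qquad|Z_i|\le n^3.$$
One more layer holds $1/2+Z_i/(2n^3)$ and $q(x_i)$. A further $J$ layers give
$$F(x_i)=q(x_i)-U_i,\qquad U_i=\Lambda\Big(\frac M2+\frac{MZ_i}{2n^3}\Big).$$

Without copying layers, the depth is $2J+5=10s+65$. The fixed parameters are bounded by $n^C$. Their number is
$$P\le C\big((k+n^{1/4})^2+RK\cdot Rm\big)\le C(k^2+\sqrt n\log^3n)\le C(k^2+W).$$

**Step 3: the law of the labels.** Define $Z_i$ and $U_i$ by the formulas above for every $G$. An unshared address of $x_i$ gives an entry of $G$, with $j'=j$, that occurs once in $Z_i$ and in no other $Z_l$. Select one such entry for each $i$ and condition on all unselected entries. The $U_i$ are then independent. Each is the image under $\Lambda$ of a Gaussian with standard deviation $M/(2n^3)\ge2n$.

If $g$ is the density of that Gaussian, its total variation is $2\max g$. Comparison of a sum with an integral gives $\sum_{z\in\mathbb Z}g(u+2z)\ge1/2-2\max g$. Hence $U_i$ has density at least $1-4\max g\ge1-1/n$ on $[0,1]$. Since $q(y_i\mid x_i)\ge1/n$,
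$$\mathbb P\big((2y_i-1)(q(x_i)-U_i)\ge n^{-2}\text{ for all }i\big)\ge(1-1/n)^{2n}\prod_iq(y_i\mid x_i).$$
The prefactor is at least $1/16$, and the product is at least $n^{-n}$. The event $\max|G|>n^2$ has probability at most $2n^2e^{-n^4/2}$, so removing it loses at most a factor of two. Apply Lemma 6 with $N=n^C$. ∎

## Appendix B: How Well Does an Interpolating Ensemble Generalize?

### B.1 A Lookup Network

Memorization with width $O(\sqrt N)$ is known (Yun et al., 2019). We need a version with bounded parameters.

**Lemma 7.** *Let $\tau_1<\dots<\tau_N$ lie in $[0,T]$ with gaps at least $\Delta$, where $\Delta\le1\le T$. Let $v_i\in[0,1]$. A network with three hidden layers, width $O(\sqrt N)$ and parameters $O(N+T/\Delta)$ maps each $\tau_i$ to $v_i$.*

*Proof.* Append points at spacing $\Delta$ until there are $K^2$ of them, where $K=\lceil\sqrt N\rceil$. Index points and values lexicographically as $\tau_{ab},v_{ab}$.

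The first layer computes $\mathrm{st}_\Delta(\tau-\tau_{a1})$ for each $a$ and copies $\tau$. Consecutive differences give the row indicators $e_a$. The second layer computes $\mathrm{st}_\Delta(\tau-\sum_ae_a\tau_{ab})$ for each $b$ and copies the $e_a$. Consecutive differences give the column indicators $e'_b$. The output is $\sum_b(\sum_ae_av_{ab}+e'_b-1)_+$. ∎

### B.2 Proof of Theorem 2

Let $\Delta$ be the smallest distance between inputs, capped at $1$. Then $\mathbb P(\Delta\le r)\le An^2r^\gamma$ for $r<1$.

By (3) and Lemma 7, a template without a random block computes $y_i-1/2$ at every $x_i$. It has $O(n)$ parameters, each bounded by $(n/\Delta)^C$. Lemma 6 gives
$$-\log\pi(V_n)\le Cn\log(n/\Delta).$$
In particular, all the $\rho_t$ are almost surely defined. Since $s\gamma\ge5$, integrating the tail of $\Delta$ gives
$$\mathbb E\big[n\log(n/\Delta);\ \Delta<n^{-s}\big]\le An^{3-s\gamma}\big((s+1)\log n+1/\gamma\big)\le C.$$
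On the event $\Delta\ge n^{-s}$, use Theorem 1. Because $-\log q(y\mid x)\ge0$,
$$\mathbb E[-\log\pi(V_n)]\le nL_{ce}(q)+C(W+k^2)\log n.$$
The theorem follows from (2). ∎

### B.3 Proof of Corollary 3

For part 1, truncating $\eta$ to $[\lambda,1-\lambda]$ increases its cross-entropy by at most $-\log(1-\lambda)$. Networks with one hidden layer are dense in $L^1$ of the input law. One extra layer truncates their output to the same interval, on which the loss is Lipschitz. So for every $\epsilon>0$, a fixed network $q$ with two hidden layers has $L_{ce}(q)\le L^*_{ce}+\epsilon$. It belongs to $\mathcal Q_s(k)$ for a fixed $k$ and all large $n$. Apply Theorem 2 and let $\epsilon\to0$.

For part 2, suppose $\eta\in[\lambda,1-\lambda]$. Divide the cube into $m^d$ equal cells, with $m=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. One layer of functions $\mathrm{st}_{n^{-2}}$ computes the integer index of the cell containing $x$, outside a set of probability $O(1/n)$. Lemma 7 maps this index to the value of $\eta$ at the cell's center. A fifth layer truncates to $[\lambda,1-\lambda]$.

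This gives $q\in\mathcal Q_5(k)$ with $k=O(m^{d/2})\le\sqrt n$. Bounding relative entropy by the chi-squared divergence,
$$L_{ce}(q)-L^*_{ce}\le\frac{\mathbb E(\eta-q)^2}{\lambda(1-\lambda)}=O(m^{-2\beta}+1/n).$$
Theorem 2 gives the stated rate plus $O(n^{-0.45}\log n)$. The last term is smaller because $2\beta/(2\beta+d)\le2/5$. ∎

## Appendix C: How Much Diversity Does the Ensemble Have?

**Proof of Theorem 4.** For part 1, let $Q$ be the joint law of $(x_{1:n},\theta)$. Let $Q_0$ be their law when $\theta\sim\pi$ is independent of the inputs. Interpolation implies
$$\frac{dQ}{dQ_0}=\frac{P^*(y)}{P_\pi(y)}\quad\text{at }y=(h_\theta(x_i))_{i\le n}.$$
By (2), $KL(Q\|Q_0)=n\mathcal E_n$. We now use the change-of-measure argument of Xu and Raginsky (2017). Put
$$S=\frac1n\sum_i\varphi(x_i,h_\theta(x_i))-\mathbb E_\nu\varphi(x,h_\theta(x)).$$
Hoeffding's lemma gives $\mathbb E_{Q_0}e^{\lambda|S|}\le2e^{\lambda^2/(8n)}$. The Donsker–Varadhan inequality, optimized over $\lambda$, then gives
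$$\mathbb E_Q|S|\le\sqrt{\frac{n\mathcal E_n+\log2}{2n}}.$$
Under $Q$ we have $h_\theta(x_i)=y_i$, and the empirical mean of $\varphi(x_i,y_i)$ has standard deviation at most $1/(2\sqrt n)$. This proves the first bound. For the second, take $\varphi(x,z)=\mathbb P(y\ne z\mid x)$. Its two expectations are $L(\theta)$ and $2\sigma^2$.

For part 2, let $\bar h$ be the mean prediction of $\rho_T$. Pinsker's inequality gives $\mathbb E(\bar h-\eta)^2\le\mathcal E_n/2$. Each of the four quantities is at most $2\mathbb E_\nu|\bar h-\eta|$. Indeed:

- The first equals $\mathbb E_\nu(\bar h-\eta)^2$.
- Where the vote differs from the Bayes rule, $|2\eta-1|\le2|\bar h-\eta|$.
- The function $u(1-u)$ is $1$-Lipschitz on $[0,1]$.
- We have $\mathbb E_\rho L(\theta)-2\sigma^2=\mathbb E_\nu[(\bar h-\eta)(1-2\eta)]$.

Cauchy–Schwarz completes the proof. ∎

## Appendix D: How Wide Should the Members Be?

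All inputs in this appendix lie on the first coordinate axis, which we identify with $[0,1]$. Let $\psi_0(x)=\sqrt{2/d}\,xe_1$, and let $\psi_\ell(x)$ be $\sqrt{2/W}$ times the activation vector of layer $\ell$. Given $\psi_{\ell-1}$, the preactivations of layer $\ell$ are independent copies of $g\cdot\psi_{\ell-1}(x)+b$, with $g$ and $b$ standard normal.

### D.1 Two Preliminary Facts

**Lemma 8.** *Fix $p$ inputs. Except with probability $Cp^2e^{-cW}$, every layer is regular on them, meaning that*
$$\|\psi_\ell(x)\|\le C,\qquad c|x-x'|\le\|\psi_\ell(x)-\psi_\ell(x')\|\le C|x-x'|.$$

*Proof.* Use induction on $\ell$ and a union bound. The upper bounds follow from chi-squared concentration and the Lipschitz property of the ReLU.

For the lower bound, let $z,z'$ be one unit's preactivations at $x,x'$. Let $v$ be the standard deviation of $z-z'$. We have
$$|z_+-z'_+|+|(-z)_+-(-z')_+|=|z-z'|.$$
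By symmetry, $\mathbb P(|z_+-z'_+|\ge v/4)\ge\frac12\mathbb P(|z-z'|\ge v/2)\ge0.3$. At least $W/5$ units satisfy this inequality, except with probability $e^{-cW}$. ∎

**Lemma 9.** *Let $u\in\mathbb R^p$ and $\phi(b)=((u_l+b)_+)_{l\le p}$. Suppose $|u_l-u_i|\ge\xi$ for all $l\ne i$. For every seminorm $\mathsf N$, the inequality $\mathsf N(\phi(b))\ge\xi\mathsf N(e_i)/20$ holds on a subset of $(-u_i-\xi/2,-u_i+\xi/2)$ of length at least $\xi/8$.*

*Proof.* For $|w|<\xi/2$, the vector $\chi(w)=\phi(w-u_i)$ is an affine function of $w$ plus $w_+e_i$. If the claim is false, the inequality fails at some
$$w_1\in(-\xi/2,-3\xi/8),\qquad w_2\in(-\xi/8,0),\qquad w_3\in(3\xi/8,\xi/2).$$
With $\mu=(w_3-w_2)/(w_2-w_1)\le5/2$,
$$w_3e_i=\chi(w_3)-(1+\mu)\chi(w_2)+\mu\chi(w_1).$$
Taking seminorms gives $3/8<7/20$, a contradiction. ∎

### D.2 Wide Networks Rarely Separate Close Pairs

**Lemma 10.** *Let $x_1,\dots,x_p$ be $\Delta$-separated, with $p\ge C$ and $W\Delta\ge C\log p$. If $|x'_i-x_i|\le\delta$ for all $i$, then*
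$$\pi\big(h_\theta(x_i)\ne h_\theta(x'_i)\text{ for all }i\big)\le e^{-cpW\Delta/\log p}+e^{-p^2/4}+(\delta/\Delta^6)^{\lfloor p/8\rfloor}.$$

*Proof.* Since $p\Delta\le2$, the first term absorbs the failure probability in Lemma 8. Condition on a regular layer $H-1$. Each unit of layer $H$ gives an independent column $\phi=((u_i+b)_+)_{i\le p}$, where $u_i=g\cdot\psi_{H-1}(x_i)$.

*One column.* Put $\xi=c_1\Delta/\log p$. Call $i$ good if $|u_i|\le C_1$ and no other $u_l$ is within $\xi$ of $u_i$. We have $\mathbb P(|u_i-u_l|<\xi)\le C\xi/|x_i-x_l|$. Summing over $l$ shows that, for suitable $c_1,C_1$, each index is good with probability at least $3/4$. With probability at least $1/2$, at least $p/2$ indices are good.

Fix a subspace $E$ of dimension at most $p/8$. The squared norms of the projections of the $e_i$ on $E$ sum to $\dim E$. Thus $\operatorname{dist}(e_i,E)\ge1/2$ for all but $p/6$ indices. Apply Lemma 9, with $\mathsf N=\operatorname{dist}(\cdot,E)$, to the remaining good indices. Their intervals are disjoint, and the density of $b$ is bounded below on them. Hence
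$$\mathbb P\big(\operatorname{dist}(\phi,E)\ge\xi/40\big)\ge\kappa:=cp\xi.\tag{4}$$

*Many directions.* Form $p$ disjoint blocks of $B=\lfloor W/p\rfloor$ columns. Process them in order, starting from $E=\{0\}$. A block succeeds if at least $\kappa B/2$ of its columns satisfy the event in (4). Its conditional failure probability is at most $e^{-\kappa B/8}$.

Let $\Phi$ be the matrix of a successful block, multiplied by $\sqrt{2/W}$. Its projection on $E^\perp$ has rank at most $p$ and squared Frobenius norm at least $c\kappa\xi^2/p$. So there is a unit vector $v$ for which $w=\Phi v$ satisfies
$$\operatorname{dist}(w,E)\ge\lambda:=c\,\xi^{3/2}p^{-1/2}.$$
Adjoin $w$ to $E$. Stop after $r=\lfloor p/8\rfloor$ successes. As $\kappa B\ge cW\Delta/\log p$, the probability of fewer than $r$ successes is at most
$$2^pe^{-7p\kappa B/64}\le e^{-cpW\Delta/\log p}.$$

*The output layer.* Condition on hidden parameters that give $r$ successes. The vector $\mathbf f=(f_\theta(x_i))_{i\le p}$ equals $\sum_{j\le r}\zeta_jw_j$ plus an independent vector, where the $\zeta_j$ are independent standard normals. In the Gram–Schmidt basis of the $w_j$, this sum is triangular with diagonal entries at least $\lambda$. Integrating the $\zeta_j$ one at a time gives
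$$\mathbb P(\|\mathbf f\|\le\epsilon)\le(\epsilon/\lambda)^r.$$

If layer $H$ is regular, each $f_\theta(x_i)-f_\theta(x'_i)$ is a centered Gaussian with standard deviation at most $C\delta$. Except with probability $e^{-p^2/4}$, all these differences are at most $C\delta p$ in absolute value. Separating every pair then forces $\|\mathbf f\|\le\epsilon:=C\delta p^{3/2}$. For large $p$ we have $\xi\ge\Delta^2$, so
$$\epsilon/\lambda\le C\delta p^2\xi^{-3/2}\le C\delta\Delta^{-5}\le\delta/\Delta^6.\qquad∎$$

### D.3 The Cost of Interpolation at Large Width

**Lemma 11.** *Let $t$ be large and $W\ge t$. Let $\delta_i>0$ be the distance from $x_i$ to its nearest neighbor among $x_1,\dots,x_t$. For all labels,*
$$\pi(V_t)\ge W^{-20t}\prod_{i\le t}\delta_i^5.$$

*Proof.* Layer $H-1$ is regular with probability at least $1/2$. Condition on such a layer and define the column $\phi\in\mathbb R^t$ as above. Put $\tilde\phi=\phi\mathbf 1\{\|\phi\|\le t^2\}$ and $K=\mathbb E\tilde\phi\tilde\phi^\top$.

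Fix $i$ and set $\xi_i=\delta_i/t^2$. With probability at least $1/2$, we have $|u_i|\le C$, all $|u_l|\le t$, and no other $u_l$ within $\xi_i$ of $u_i$. No truncation then occurs on the interval in Lemma 9. That lemma, with $\mathsf N(\phi)=|z\cdot\phi|$, gives $z^\top Kz\ge c\xi_i^3z_i^2$ for every $z$. Averaging over $i$ yields
$$K\succeq D:=\operatorname{diag}(\delta_i^3/t^8).$$

We next use volume sampling (Dereziński and Warmuth, 2018). Let $\Phi$ be the square matrix of the first $t$ truncated columns. Expansion of determinants and Cauchy–Binet give
$$\mathbb E\det(\Phi)^2=t!\det K,\qquad\mathbb E\det\big((\Phi\Phi^\top)_{-i}\big)=t!\det K_{-i},$$
where $-i$ deletes row and column $i$. Tilt the law of $\Phi$ by the density $\det(\Phi)^2/(t!\det K)$. Under the tilted law, the mean of $[(\Phi\Phi^\top)^{-1}]_{ii}$ is at most $[K^{-1}]_{ii}\le1/D_{ii}$. By Markov's inequality, $\operatorname{tr}(D(\Phi\Phi^\top)^{-1})\le2t$ with tilted probability at least $1/2$.

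Hadamard's inequality bounds the tilting density by $t^{4t}/\det D$. Under the original law, we therefore have $\Phi\Phi^\top\succeq D/(2t)$ with probability at least $\det D/(2t^{4t})$. On this event none of the $t$ columns was truncated.

Let $\Sigma$ be the covariance of $(f_\theta(x_i))_{i\le t}$ given all hidden parameters. On the event just described, $\Sigma\succeq\Sigma_0:=D/(tW)$. The other columns are independent of $\Phi$ and contribute $O(t)$ to the expected trace. Hence $\operatorname{tr}\Sigma\le3t^4$ with conditional probability at least $1/2$, and then $\det\Sigma\le(3t^3)^t$.

The density of $\mathcal N(0,\Sigma)$ is at least $(\det\Sigma_0/\det\Sigma)^{1/2}$ times that of $\mathcal N(0,\Sigma_0)$. The latter law gives each orthant mass $2^{-t}$. Combining these estimates,
$$\pi(V_t)\ge\tfrac18(\det D)^{3/2}\,(2t^4)^{-t}\,(3t^4W)^{-t/2}\ge W^{-20t}\prod_i\delta_i^5.\qquad∎$$

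### D.4 Proof of Theorem 5

**The distribution.** Fix $a\ge8$, to be chosen in terms of $\alpha$. Starting from $\ell_0=M_0=1$, define
$$m_j=\lceil e^{1/\ell_{j-1}}\rceil,\qquad\Delta_j=\ell_{j-1}/m_j,\qquad\ell_j=(\Delta_j/2)^a,\qquad M_j=m_jM_{j-1}.$$
Let $x=\sum_j\Delta_jI_j$, where the $I_j$ are independent and uniform on $\{0,\dots,m_j-1\}$. Let $y$ be an independent Bernoulli$(1/4)$ variable.

At level $j$, the input law consists of $M_j$ clusters of mass $1/M_j$. Each lies in an interval of length $\ell_j$, and the left endpoints are $\Delta_j$-separated. Moreover,
$$\frac1{M_j\log M_j}\le\frac1{m_j\log m_j}\le\Delta_j\le\frac1{M_j}.$$
Put $\gamma=1/(2a)$. Since $\ell_j\ge m_j^{-2a}$, we have $1/M_j\le\ell_j^\gamma$. If $\ell_j\le r<\ell_{j-1}$, an interval of radius $r$ has mass at most
$$\frac{2r/\Delta_j+2}{M_j}\le2\frac r{\ell_{j-1}}\ell_{j-1}^\gamma+2\ell_j^\gamma\le4r^\gamma.\tag{5}$$
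So the distribution is $(4,\gamma)$-spread. Below, $j$ is large and $M=M_j$.

**Part 1.** Take $n=M$. The expected number of clusters containing at least two inputs is $(1-2/e+o(1))n$. By bounded differences, this number is at least $n/5$ with probability at least $1/2$. Fix such inputs and put
$$J=\lceil C_2n\log^2n/W\rceil,\qquad p=\lfloor n/(20J)\rfloor\ge c\min\{n,W/\log^2n\}.$$
Taking every $J$th of these clusters gives $4p$ pairs of inputs. Different pairs are separated by $\Delta=J\Delta_j/2$, and each pair has diameter at most $\ell_j\le\Delta^8$. Also $W\Delta\ge(C_2/2)\log n$.

For large $C_2$, Lemma 10 bounds by $e^{-4p}$ the prior probability of separating any specified $p$ pairs. Let $\mathcal B$ be the event that at least $p$ of the pairs have unequal labels. Then $P_\pi(\mathcal B)\le16^pe^{-4p}\le e^{-p}$.

Under $P^*$, the pairs have unequal labels independently with probability $3/8$, so $P^*(\mathcal B)\ge1/2$. Data processing gives $KL(P^*\|P_\pi)\ge p/2-\log2$. Now apply (2).

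**Part 2.** Take $n=\lfloor\epsilon M\rfloor$, where $\epsilon\le0.04$ is an absolute constant chosen below. Fix $n/2\le t\le n$.

An input shares its cluster with another input with probability at most $\epsilon$. Otherwise its nearest-neighbor distance $\delta_i$ is at least $\Delta_j/2\ge M^{-2}$. By (5), we also have $\mathbb P(\delta_i\le r)\le4tr^\gamma$. Split the tail integral of $\log(1/\delta_i)$ at $2\log M$ and $4a\log M$. This gives
$$\mathbb E\log(1/\delta_i)\le(2+4\epsilon a)\log M+1.$$
By Lemma 11, there is an absolute constant $C_0$ such that
$$\mathbb E\,KL(\rho_t\|\pi)=\mathbb E[-\log\pi(V_t)]\le C_0(\alpha+\epsilon a)\,t\log M.\tag{6}$$

For each input $x_i$ that is alone in its cluster, draw an independent test point $x'_i$ from that cluster. Let $\mathcal B$ be the set of networks separating at least $p=\lceil t/100\rceil$ of these pairs. Apply Lemma 10 with $\Delta=\Delta_j/2$ and $\delta=\Delta^a$. Since $W\ge n\log^4n$, its first two terms are $\exp(-\Omega(t\log^2M))$. Its third term is at most $M^{-at/4000}$. A union bound over at most $2^t$ sets of pairs gives, for large $j$,
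$$\pi(\mathcal B)\le M^{-at/5000}.$$

Data processing gives $\rho_t(\mathcal B)\log(1/\pi(\mathcal B))\le KL(\rho_t\|\pi)+\log2$. Choose $\epsilon$ to be a sufficiently small absolute constant, and then $a$ to be a sufficiently large multiple of $\alpha$. By (6), $\mathbb E\rho_t(\mathcal B)\le1/100$. A network drawn from $\rho_t$ therefore separates at most $0.03t$ pairs in expectation.

In expectation, at least $(1-\epsilon)t/4\ge0.24t$ inputs are alone in their cluster and have label $1$. If the majority vote at the corresponding $x'_i$ is $0$, at least half of the ensemble separates that pair. This happens for at most $0.06t$ of these inputs in expectation.

Each cluster has mass $1/M$, so the vote equals $1$ on a set of expected mass at least $0.18t/M$. Since $\eta\equiv1/4$, the excess 0-1 risk is half of that mass. Its expectation is thus at least $0.09t/M\ge0.04\epsilon=:c_0$. ∎
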